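# Matching the Best Reweighted Shrinkage Estimator of a Large-Dimensional Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage estimators of a large covariance matrix are usually judged against an oracle that keeps the sample eigenvectors. This paper considers a stronger oracle. Knowing the true covariance matrix, it gives each observation an arbitrary real weight, and then applies an arbitrary function to the eigenvalues of the weighted sample covariance matrix. We construct an estimator whose risk under normalized Frobenius loss is asymptotically no larger than that of this oracle. The observations are assumed iid with mean zero, and their unit linear combinations must have uniformly bounded moments of some order above two. The dimension and the dependence among the variables are otherwise unrestricted. The stronger oracle can improve by an arbitrarily large factor on every estimator that keeps the sample eigenvectors, and it cannot be matched under bounded second moments alone. Our estimator involves a search of exponential size, and the rate of convergence that we prove is slow.

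**Keywords:** Covariance matrix estimation; General asymptotics; Nonlinear shrinkage; Oracle inequality; Reweighting.

## 1 Introduction

Portfolio selection, generalized least squares and discriminant analysis all take a covariance matrix as input. When the number of variables $p$ is comparable to the number of observations $n$, the sample covariance matrix $S$ is too noisy for these purposes, and it is customary to shrink it. An optimality theorem for a shrinkage estimator names a class of competitors and shows that none of them does better in the limit. Such a theorem is as strong as its class is large.

Ledoit and Wolf (2000, Theorem 3.4) established this kind of optimality for the class $\rho_1I+\rho_2S$, where the two coefficients may be chosen with knowledge of the true covariance matrix $\Sigma$. They assume bounded $p/n$, eighth moments and a condition on cross moments. Later work enlarged the class to the estimators that keep the eigenvectors of $S$; see Ledoit and Péché (2011), Ledoit and Wolf (2012, 2020) and Lam (2016). Ding, Li and Yang (2024) and Lin and Pan (2024) quantify convergence to the corresponding oracle. These results rest on models in which the observations are linear transforms of independent coordinates. The polynomial estimators of Bodnar, Derumigny and Parolya (2026) also keep the sample eigenvectors.

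When the observations are heterogeneous, those eigenvectors can be improved by reweighting the observations, as in Tyler (1987). Couillet and McKay (2014) and Ollila, Palomar and Pascal (2020) combine robust weights with linear shrinkage. Closest to our subject, Hediger, Näf and Wolf (2023) combine Tyler's weights with nonlinear shrinkage for elliptical data, and Oriol (2024) derives shrinkage formulas for given weights. All of these papers prescribe the weighting rule. We know of no result on optimality over the weights themselves.

This paper proves such a result. The competitors are all the matrices
$$f\Big(\sum_{l=1}^n w_lx_lx_l^\top\Big),$$
where both the weight vector $w\in\mathbb R^n$ and the function $f$ may be chosen after seeing the data and $\Sigma$. Two hindsight parameters are thus replaced by $n+p$. We construct one estimator that is asymptotically at least as accurate as every such competitor, uniformly in $p$. For iid mean-zero observations, the only assumption is a uniform bound on a moment of order above two of their unit linear combinations.

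Three facts make this possible. First, deleting $k$ observations leaves $f(\sum w_lx_lx_l^\top)$ nearly banded in the new eigenbasis, with a bandwidth proportional to $k$, however irregular $f$ and $w$ are. Second, the weights generate only about $e^{O(n)}$ distinguishable band structures. Third, a hold-out sample can evaluate that many bounded matrices at once, even under heavy tails, because in high dimension each observation is worth about $\log n$ units of information for this purpose.[^1]

The result concerns statistical attainability. The estimator is not computationally practical, and the proved bound on its excess risk is a negative power of $\log\log n$. Our assumption neither implies nor follows from those of Ledoit and Wolf. We show that theirs are insufficient for the larger class, and we give a variant of the estimator that also retains their risk guarantee under their assumptions.

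Section 2 contains the deterministic results. Section 3 constructs the estimator and states its optimality. Section 4 gives two examples, and Section 5 concludes.

[^1]: Several ingredients have precedents. Sample splitting for covariance matrices is used by Abadir, Distaso and Žikeš (2014) and Lam (2016). Validating each block against a fit that excludes it and all subsequent blocks is the progressive validation of Blum, Kalai and Langford (1999). Minimizing a norm while controlling many residual correlations is the principle of the Dantzig selector (Candès and Tao, 2007). Other debts are recorded where they arise.

## 2 Analysis in Finite Sample

Let $x_1,\dots,x_n$ be iid copies of a vector $x\in\mathbb R^p$ with mean zero and covariance matrix $\Sigma$, and let $S=n^{-1}\sum_lx_lx_l^\top$. We use $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/p$ and $\|A\|^2=\langle A,A\rangle$. The loss of an estimator $T$ is $\|T-\Sigma\|^2$. We also write $|A|_F$ for the unnormalized Frobenius norm, $\|A\|_{\rm op}$ for the operator norm, and $\|A\|_1$ for the sum of the singular values divided by $p$. Thus $\|A\|_1\le\|A\|$ and $|\langle A,A'\rangle|\le\|A\|_1\|A'\|_{\rm op}$.

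### 2.1 Reweighted Shrinkage

For $w\in\mathbb R^n$ put $W(w)=\sum_lw_lx_lx_l^\top$. The class of competitors is
$$\mathcal F=\{f(W(w)):\ w\in\mathbb R^n,\ f:\mathbb R\to\mathbb R\}.$$
No sign restriction is placed on $w$ and no regularity on $f$. Equal weights give linear and nonlinear shrinkage. Other weights give shrunk versions of trimmed covariance matrices, exponentially weighted covariance matrices and M-estimators of scatter.

We also allow sums. For $B\ge1$, let $\mathcal F_B$ consist of the finite sums $\sum_af_a(W(w^a))$ with $\sum_a\sup|f_a|\le B$. This class covers bagging and the separate shrinkage of clusters of observations, provided the shrinkage functions obey the bound.

For fixed $w$, the best function of $W(w)$ is the orthogonal projection of $\Sigma$ on the space of all such functions:
$$T_w=\sum_P\frac{\operatorname{tr}(P\Sigma)}{\operatorname{tr}P}\,P,\tag{1}$$
where $P$ runs over the eigenprojections of $W(w)$. Note that $T_w\in\mathcal F_B$ whenever $B\ge\|\Sigma\|_{\rm op}$.

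### 2.2 Band Projections

Fix a symmetric matrix $A$ and an integer bandwidth $b$ with $1\le b\le p$. Go through the distinct eigenvalues of $A$ in increasing order and collect them in groups $G_1,\dots,G_d$. A new group is opened whenever the next eigenvalue would take the total multiplicity of the current group above $b$.

Let $P_s$ be the spectral projection of $G_s$, let $c_s=\min G_s$, and let $\Delta_s=\max G_s-c_s$. Call the group *flat* if $\Delta_s=0$. A group that is not flat has $\operatorname{rank}P_s\le b$. Put
$$\mathcal E=\{(s,t):\operatorname{dist}(G_s,G_t)<\min(\Delta_s,\Delta_t)\}.$$
This set is symmetric, involves no flat group, and contains $(s,s)$ for every other group. The *band projection* of $A$ is the map
$$\Phi(M)=\sum_{(s,t)\in\mathcal E}P_sMP_t+\sum_{s\text{ flat}}\frac{\operatorname{tr}(P_sM)}{\operatorname{tr}P_s}P_s.\tag{2}$$
It is an orthogonal projection on the space of symmetric matrices.[^2]

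[^2]: Comparing the distance between two groups with the smaller of their diameters is the idea behind semi-separated pair decompositions in computational geometry (Varadarajan, 1998).

**Lemma 2.1** *We have $d\le3p/b$, and (2) has at most $5d$ terms. Hence $\Phi$ increases $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ by a factor of at most $5d$.*

**Proof of Lemma 2.1** Two consecutive groups have total multiplicity above $b$, so $d\le2p/b+1\le3p/b$.

Fix $s$. Suppose that $s<t<t'$ and $\Delta_t\ge\Delta_s$. Then $\operatorname{dist}(G_s,G_{t'})\ge\Delta_t\ge\Delta_s$, so $(s,t')\notin\mathcal E$. Thus on each side of $s$ there is at most one $t$ with $\Delta_t\ge\Delta_s$ and $(s,t)\in\mathcal E$. This gives at most $4d$ ordered pairs with $s\ne t$, and there are $d$ diagonal terms. Each term is a contraction for both norms. □

To compare band structures, define
$$R_s=\begin{cases}\big((A-c_sI)/\Delta_s+\mathrm iI\big)^{-1}&\text{if }\Delta_s>0,\\ -\mathrm iP_s&\text{if }\Delta_s=0.\end{cases}$$
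The second expression is the limit of the first as the scale decreases to zero. Objects attached to a second matrix $A^\circ$, with the same bandwidth, carry the superscript $\circ$.

**Definition 1** *The matrices $A$ and $A^\circ$ are $k$-close if they have the same number of groups, the same flat indices, and $|R_s-R_s^\circ|_F\le\sqrt k$ for every $s$.*

**Lemma 2.2** *Let $A$ and $A^\circ$ be $k$-close, and let $W$ be symmetric with $\operatorname{rank}(W-A)\le2k$. If $T=f(W)$ and $\sup|f|\le1$, then $\|T-\Phi^\circ(T)\|\le46\sqrt{k/b}$.*

**Proof of Lemma 2.2** Let $\widetilde R_s$ be obtained by applying to $W$ the scalar function that takes $A$ to $R_s$. For flat $s$, this is $-\mathrm i$ times the projection on $\ker(W-c_sI)$. By the resolvent identity, and a limit in the flat case, $\widetilde R_s-R_s$ has rank at most $2k$. Its operator norm is at most 2. Therefore
$$|\widetilde R_s-R_s^\circ|_F\le2\sqrt{2k}+\sqrt k\le4\sqrt k.$$
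The matrix $T$ commutes with $\widetilde R_s$, and $(T-f(c_s)I)\widetilde R_s=0$ when $s$ is flat. It follows that
$$|R_s^\circ T-TR_s^\circ|_F\le8\sqrt k\ \text{ for all }s,\qquad|(T-f(c_s)I)P_s^\circ|_F\le8\sqrt k\ \text{ for flat }s.\tag{3}$$

Work in an eigenbasis of $A^\circ$ and write $R_s^\circ=r_s(A^\circ)$. Take $s\ne t$ with $(s,t)\notin\mathcal E^\circ$ and, say, $\Delta_s^\circ\le\Delta_t^\circ$. Let $\lambda\in G_s^\circ$ and $\mu\in G_t^\circ$. If $s$ is flat, then $|r_s(\lambda)-r_s(\mu)|=1$. Otherwise $u=(\lambda-c_s^\circ)/\Delta_s^\circ$ and $v=(\mu-c_s^\circ)/\Delta_s^\circ$ satisfy $0\le u\le1\le|u-v|$. Then $|v|\le2|u-v|$, and
$$|r_s(\lambda)-r_s(\mu)|^2=\frac{(u-v)^2}{(1+u^2)(1+v^2)}\ge\frac1{10}.$$
So the off-diagonal blocks discarded by $\Phi^\circ$ contribute at most $10\sum_s|R_s^\circ T-TR_s^\circ|_F^2\le640dk$ to $|T-\Phi^\circ(T)|_F^2$. By (3), the flat diagonal blocks contribute at most $64dk$. The total is at most $2112\,pk/b$, and $2112<46^2$. □

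### 2.3 The Complexity of Reweighting

The weights may range over arbitrarily many orders of magnitude, so discretizing them is of no use. We count the resolvents instead. The proof uses the rank bound for nearly orthogonal systems and their powers, due to Welch (1974); see also Alon (2009).

**Lemma 2.3** *Fix $v_1,\dots,v_m\in\mathbb R^p$. Let $\mathcal R$ be the closure of the set of matrices $(H+\mathrm iI)^{-1}$ with $H=aI+\sum_lw_lv_lv_l^\top$, $a\in\mathbb R$ and $w\in\mathbb R^m$. Suppose that $k>0$ and the integer $h\ge1$ satisfy*
$$r:=(hp+1)(h+1)^m\le\tfrac12e^{hk/4}.$$
*Then $\mathcal R$ is covered by at most $2r$ sets of $|\cdot|_F$-diameter at most $\sqrt k$.*

**Proof of Lemma 2.3** For symmetric $H$ and $H'$ define
$$U=(I+H^2)^{-1/2}(I+HH')(I+H'^2)^{-1/2},\qquad V=(I+H^2)^{-1/2}(H'-H)(I+H'^2)^{-1/2}.$$
Multiplying out gives $U^\top U+V^\top V=I$. The matrix $(H+\mathrm iI)^{-1}$ is the product of $(I+H^2)^{-1/2}$ and a unitary matrix that commutes with it. So the resolvent identity gives $|V|_F=|(H+\mathrm iI)^{-1}-(H'+\mathrm iI)^{-1}|_F$. Hence
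$$(\det U)^2=\det(I-V^\top V)\le\exp\big(-|(H+\mathrm iI)^{-1}-(H'+\mathrm iI)^{-1}|_F^2\big).\tag{4}$$

Let $H_1,\dots,H_N$ have the stated form, with resolvents at mutual distances above $\sqrt k/2$. Consider the symmetric $N\times N$ matrix
$$\Gamma_{\alpha\beta}=\frac{\det(I+H_\alpha H_\beta)^h}{\det(I+H_\alpha^2)^{h/2}\det(I+H_\beta^2)^{h/2}}.$$
Its diagonal entries equal one. By (4), its other entries have squares at most $e^{-hk/4}$.

As a function of the parameters $(a,w)$ of $H$, the determinant $\det(I+HH_\beta)$ has degree at most $p$ in $a$. It has degree at most one in each $w_l$, because $w_l$ multiplies a matrix of rank at most one. Its $h$-th power therefore lies in a fixed space of polynomials of dimension $r$, and $\operatorname{rank}\Gamma\le r$. Consequently
$$N^2=(\operatorname{tr}\Gamma)^2\le r|\Gamma|_F^2\le rN+N^2/2,$$
so $N\le2r$. The closed balls of radius $\sqrt k/2$ around a maximal separated family cover $\mathcal R$. □

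## 3 Analysis under General Asymptotics

### 3.1 General Asymptotics

The dimension $p$ and the distribution of $x$ may change arbitrarily with $n$, subject to one condition.

**Assumption 1** *There exist $\varepsilon\in(0,1]$ and $K\ge1$, independent of $n$, such that $\mathrm E|v^\top x|^{2+2\varepsilon}\le K^{1+\varepsilon}$ for every unit vector $v$.*

The estimator uses neither $\varepsilon$ nor $K$. The assumption implies $\|\Sigma\|_{\rm op}\le K$. By Minkowski's inequality, every orthogonal projection $P$ of rank at most $b$ satisfies, for $u>0$,
$$\mathrm E|Px|^{2+2\varepsilon}\le(Kb)^{1+\varepsilon},\qquad\mathrm E\big[|Px|^2\mathbf 1\{|Px|^2>u\}\big]\le(Kb)^{1+\varepsilon}u^{-\varepsilon}.\tag{5}$$

Assumption 1 is in force unless we say otherwise. The letter $C$ denotes constants that depend only on $\varepsilon$ and $K$, and $n$ is taken above a threshold that depends only on them. Set
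$$L=\big\lfloor\sqrt{\log\log n}\big\rfloor,\qquad\Lambda=2^L.$$
For every fixed $C$ we have $\Lambda^C/\sqrt{\log n}=o(1/L)$. The main work lies in the range $n/\Lambda<p<\Lambda n$, which we call the *central range*. The proofs for this section are in Appendix A.

### 3.2 The Behavior of Hold-Out Quadratic Forms

For the analysis in the central range, put
$$\tau=\Lambda^{6/\varepsilon},\qquad y_l=x_l\mathbf 1\{|x_l|^2\le\tau p\},$$
and let $y$ be a generic copy of $y_l$.

**Lemma 3.1** *In the central range, let $J$ be a set of $k\ge n/\Lambda^4$ indices. Let $\mathcal Q$ be a nonempty finite set of nonrandom symmetric matrices of operator norm at most one. Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Then*
$$\mathrm E\max_{Q\in\mathcal Q}\Big|\frac1k\sum_{l\in J}\psi\Big(\frac{y_l^\top Qy_l}p\Big)-\mathrm E\,\psi\Big(\frac{y^\top Qy}p\Big)\Big|\le\Lambda^C\,\frac{n+\log|\mathcal Q|}{n\log n}.$$

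The factor $\log n$ in the denominator is essential below. An ordinary union bound requires $\log|\mathcal Q|=o(k)$, whereas our families have $\log|\mathcal Q|$ larger than $n$. By conditioning, the lemma applies to random families that are independent of the observations in $J$.

### 3.3 A Bona Fide Estimator

Put
$$k_j=2^j\lceil n/\Lambda^4\rceil,\qquad b_j=\lceil\sqrt L\,\rceil k_j\qquad(0\le j\le L).$$
For large $n$ we have $2k_L\le n/2$ and $b_L\le n/\Lambda$. Fix disjoint blocks of indices $J_0,\dots,J_L$ with $|J_j|=k_j$. Let $S_j=k_j^{-1}\sum_{l\in J_j}x_lx_l^\top$, and let $\bar S$ be the corresponding average over all observations outside $J_0$. The block $J_0$ is reserved for Theorem 3.4.

In the central range, for $1\le j\le L$, consider the matrices
$$\sum_{l\notin J_0\cup\dots\cup J_j}w_lx_lx_l^\top$$
with bandwidth $b_j$. Choose a smallest collection of them such that each one is $k_j$-close to a member of the collection. Let $\mathcal N_j$ be the list of band projections of the chosen matrices.[^3]

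[^3]: For fixed $n$ and $p$, being such a collection is a semialgebraic condition on the weights and on the Gram matrix of the observations outside $J_0\cup\dots\cup J_j$. Its size is bounded by Lemma 3.2. By definable choice (van den Dries, 1998, Chapter 6), we may and do take the weights to be Borel functions of that Gram matrix. The estimator is then measurable and rotation-equivariant.

**Lemma 3.2** *In the central range, $\log|\mathcal N_j|\le\Lambda^Cn$ for $1\le j\le L$.*

The *discrepancy* between a symmetric matrix $M$ and the data is
$$D(M)=\begin{cases}\|\bar S-M\|_1&\text{if }p\le n/\Lambda,\\[4pt]\displaystyle\max_{\Phi_1\in\mathcal N_1,\dots,\Phi_L\in\mathcal N_L}\Big\|\frac1L\sum_{j=1}^L\Phi_j(S_j-M)\Big\|_1&\text{if }n/\Lambda<p<\Lambda n,\\[4pt]|\langle\bar S-M,I\rangle|&\text{if }p\ge\Lambda n.\end{cases}$$
This is a convex function of $M$. It controls the correlation of $\Sigma-M$ with every competitor.

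**Lemma 3.3** *For every symmetric $M$ and every $T\in\mathcal F_B$,*
$$\langle\Sigma-M,T\rangle\le B\big(D(\Sigma)+D(M)+46L^{-1/4}\|\Sigma-M\|\big).$$

A single block would not be enough to make $D(\Sigma)$ small. Lemma 2.2 requires a bandwidth larger than the block, and the sampling noise in so wide a band does not vanish. With blocks of geometrically increasing size, however, the $L$ noise terms are nearly orthogonal, and their average does vanish.

**Theorem 3.1** *For every $p$, $\mathrm E\,D(\Sigma)\le CL^{-\varepsilon/8}$.*

Given $B\ge1$, our estimator is the unique solution of a convex program:
$$\boxed{\ \widehat\Sigma=\operatorname*{arg\,min}_{0\preceq M\preceq BI}\ \Big\{\tfrac12\|M\|^2+B\,D(M)\Big\}.\ }\tag{6}$$

### 3.4 Optimality Property of the Estimator $\widehat\Sigma$

The main result is an inequality that holds for all competitors simultaneously.

**Theorem 3.2** *Under Assumption 1, there are $C$ and $n_0$, depending only on $\varepsilon$ and $K$, with the following property. For all $n\ge n_0$, all $p$ and all $B\ge\max(1,\|\Sigma\|_{\rm op})$, there is a random variable $\xi\ge0$ with $\mathrm E\,\xi\le CB^2L^{-\varepsilon/8}$ such that*
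$$\|\widehat\Sigma-\Sigma\|^2+\tfrac12\|\widehat\Sigma-T\|^2\le\|T-\Sigma\|^2+\xi\qquad\text{for every }T\in\mathcal F\cup\mathcal F_B.\tag{7}$$

From now on we take $B=B_n=\max(1,\log L)$, so that $\widehat\Sigma$ depends on the data alone.

**Theorem 3.3** *Under Assumption 1, for all large $n$ and uniformly in $p$,*
$$\mathrm E\|\widehat\Sigma-\Sigma\|^2\le\mathrm E\inf_{w,f}\|f(W(w))-\Sigma\|^2+C(\log\log n)^{-\varepsilon/20}.\tag{8}$$
*For any sequence of random matrices $T_n\in\mathcal F\cup\mathcal F_{B_n}$, which may depend on the data and on their distribution,*
$$\liminf_{n\to\infty}\big(\mathrm E\|T_n-\Sigma\|^2-\mathrm E\|\widehat\Sigma-\Sigma\|^2\big)\ge0.\tag{9}$$
*The difference in (9) tends to zero if and only if $\mathrm E\|T_n-\widehat\Sigma\|^2\to0$.*

The last two statements are the two conclusions of Theorem 3.4 of Ledoit and Wolf (2000), with $\mathcal F\cup\mathcal F_{B_n}$ in place of the linear class. They remain true for $\widehat\Sigma+I/B_n$, which is invertible and has condition number at most $B_n^2+1$.

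Ledoit and Wolf work under different hypotheses. Let $z_1,\dots,z_p$ be the coordinates of $x$ in an eigenbasis of $\Sigma$. They assume that:

- (LW1) $p/n$ is bounded;
- (LW2) $p^{-1}\sum_i\mathrm Ez_i^8$ is bounded;
- (LW3) $(p/n)^2$ times the average of $\operatorname{Cov}(z_iz_j,z_kz_l)^2$ over quadruples of distinct indices tends to zero.

One estimator can cover both settings. Compute their estimator $S^*$ from the observations outside $J_0$, and let $\check\Sigma$ be the result of capping its eigenvalues at $B_n$. Let $\widehat\Sigma^+$ be whichever of $\widehat\Sigma$ and $\check\Sigma$ gives the smaller value of $\|M\|^2-2\langle M,S_0\rangle$.

**Theorem 3.4** *Under Assumption 1, $\mathrm E\|\widehat\Sigma^+-\widehat\Sigma\|^2\to0$, so (9) and the equivalence that follows it hold for $\widehat\Sigma^+$. If (LW1)–(LW3) hold instead of Assumption 1, then $\widehat\Sigma^+$ satisfies (9) for every sequence $T_n$ of linear combinations of $I$ and $S$ with random coefficients.*

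## 4 Examples

### 4.1 The Gain over Eigenvalue Shrinkage

The enlargement of the class can change the limiting risk by an arbitrarily large factor.

**Theorem 4.1** *For every integer $\nu\ge2$, there is a sequence of distributions satisfying Assumption 1, with $n=\nu p$ and $p\to\infty$, such that*
$$\limsup\mathrm E\|\widehat\Sigma-\Sigma\|^2\le\frac9\nu,\qquad\liminf\mathrm E\min_{T:\,TS=ST}\|T-\Sigma\|^2\ge\frac1{784}.$$

**Proof of Theorem 4.1** Let $p$ be even, and let $\Sigma_0$ be diagonal with half of its diagonal entries equal to 1 and half equal to 2. Take $x=\zeta\Sigma_0^{1/2}g$, with $g$ standard normal. Independently of $g$, let $\zeta^2=\nu$ with probability $1/\nu$ and $\zeta^2=1$ otherwise. Then $\Sigma=c\Sigma_0$ with $c=2-1/\nu$, and Assumption 1 holds with $\varepsilon=1$.

The weights $w_l=c/(n\zeta_l^2)$ make $W(w)$ a Gaussian sample covariance matrix. Its risk is
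$$c^2\,\frac{(\operatorname{tr}\Sigma_0)^2+\operatorname{tr}\Sigma_0^2}{np}\le\frac9\nu+\frac{10}n.$$
The first claim now follows from Theorem 3.3.

Let $\mathcal L\le\|\Sigma\|^2\le16$ denote the minimum in the second claim. If $T$ commutes with $S$, then $S\Sigma-\Sigma S=S(\Sigma-T)-(\Sigma-T)S$. Hence
$$\|S\Sigma-\Sigma S\|^2\le4\|S\|_{\rm op}^2\,\mathcal L.$$
The left side involves only the $p^2/2$ entries of $S$ that link the two halves, each of which has second moment $2\mathrm E\zeta^4/n$. Its expectation is therefore $c^2\mathrm E\zeta^4\,p/n\ge1$. Moreover,
$$\|S\|_{\rm op}\le2\Big\|\frac1n\sum_lg_lg_l^\top\Big\|_{\rm op}+2\Big\|\frac1p\sum_{l:\,\zeta_l^2=\nu}g_lg_l^\top\Big\|_{\rm op}.$$
The second sum has $p(1+o_P(1))$ terms. The largest singular value of a $p\times m$ standard Gaussian matrix exceeds $\sqrt p+\sqrt m+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). So $\|S\|_{\rm op}\le14$ with probability tending to one, and its fourth moment is bounded. We conclude that $1\le784\,\mathrm E\mathcal L+o(1)$. □

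### 4.2 The Role of the Moment Assumption

Assumption 1 cannot be relaxed to $\varepsilon=0$, nor can it be replaced by (LW1)–(LW3).

**Theorem 4.2** *Let $p\ge4$ be a power of two and $n=4p$. There is a finite family of distributions with $\|\Sigma\|_{\rm op}\le1.1$, satisfying (LW1)–(LW3) uniformly as $p\to\infty$, such that every estimator $\widetilde\Sigma$ obeys*
$$\mathrm E\|\widetilde\Sigma-\Sigma\|^2\ge\mathrm E\inf_{T\in\mathcal F}\|T-\Sigma\|^2+0.006$$
*for at least one member of the family.*

**Proof of Theorem 4.2** Put $a=0.1$. For $\omega\in\{-1,1\}^{p/2}$ let $\sigma_{2j-1}=1+a\omega_j$ and $\sigma_{2j}=1-a\omega_j$. Let $x$ equal each of $\pm\sqrt p\,e_i$ with probability $\sigma_i/(2p)$, so that $\Sigma=\operatorname{diag}(\sigma_i)$.

Choose a normalized Hadamard basis in each of the two eigenspaces. Then $|z_i|\le\sqrt2$, which gives (LW2). The sum of $(\mathrm Ez_iz_jz_kz_l)^2$ over all quadruples equals $\mathrm E(x_1^\top x_2)^4=(1+a^2)p^3$, which gives (LW3).

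Suitable weights make $I+W(w)$ agree with $\Sigma$ in every coordinate that appears in the sample, and equal one in the remaining diagonal positions. So the expected oracle loss is at most $a^2e^{-3.6}<0.0003$.

Changing one sign $\omega_j$ changes the law of the sample by a Kullback–Leibler divergence of $8a\log\frac{1+a}{1-a}<0.17$. By Pinsker's inequality, the total variation distance is below $0.3$. Every number $u$ satisfies $\frac12\{(u-a)^2+(u+a)^2\}\ge a^2$. Hence the mean squared error of $\widetilde\Sigma_{2j-1,2j-1}$, averaged over the two signs, is at least $0.7a^2$, and likewise for $\widetilde\Sigma_{2j,2j}$. Averaging over the coordinates and over $\omega$ gives a mean risk of at least $0.007$. □

## 5 Conclusions

For iid mean-zero observations whose unit linear combinations have bounded moments of some order above two, hindsight about the weights and the shrinkage function brings no asymptotic advantage under quadratic loss. A single estimator matches every such choice, in every dimension. The optimality theory of shrinkage therefore extends to estimators that change the sample eigenvectors by reweighting.

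We have not determined the best rate in (8), and we do not know whether the same guarantee is attainable in polynomial time. Nor do we claim optimality among all rotation-equivariant estimators. Serially dependent observations and other loss functions are further directions for research.

## Appendix

## A Proofs of the Technical Results in Section 3

In the central range, write $\widetilde\Sigma=\mathrm Eyy^\top$, so that $0\preceq\widetilde\Sigma\preceq\Sigma$. Let $\widetilde S_J$ be the average of $y_ly_l^\top$ over $l\in J$. By Lemma 2.1, every band projection in $\mathcal N_j$ has
$$d\le3p/b_j\le3\Lambda^5.$$
Since $|y_1^\top y_2|\le\tau p$, Assumption 1 and (5) give
$$\kappa:=\mathrm E(y_1^\top y_2)^4\le(\tau p)^{2-2\varepsilon}\,\mathrm E|x_1^\top x_2|^{2+2\varepsilon}\le\tau^2K^4p^{3-\varepsilon}.\tag{10}$$

We also use the inequality of von Bahr and Esseen (1965): for independent centered variables and $1\le q\le2$, we have $\mathrm E|\sum X_l|^q\le2\sum\mathrm E|X_l|^q$. It shows that, for any $p$, any $k$ observations and any symmetric $Q$ independent of them with $\|Q\|_{\rm op}\le1$,
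$$\mathrm E\Big|\Big\langle\frac1k\sum_lx_lx_l^\top-\Sigma,Q\Big\rangle\Big|\le Ck^{-\varepsilon/(1+\varepsilon)}.\tag{11}$$
This uses only a bound on $\mathrm E(|x|^2/p)^{1+\varepsilon}$.

### A.1 Proof of Lemma 3.1

We split each quadratic form into a low-dimensional part and a part of small variance. Consider the operator $\Theta(M)=\mathrm E[(y^\top My)yy^\top]$ on symmetric matrices, with the inner product $\operatorname{tr}(MM')$. It is positive semidefinite. Its eigenvalues $\theta_1\ge\theta_2\ge\dots$, padded with zeros, satisfy $\sum_a\theta_a^2=\kappa$.

Put $v=\sqrt\kappa/(p\sqrt n)$. By (10), $v\le\Lambda^Cn^{-\varepsilon/2}$. Moreover,
$$\sum_{a\le n}\theta_a\le\sqrt{n\kappa}=pnv,\qquad\theta_{n+1}\le\sqrt{\kappa/n}=pv.$$
Let $\Pi$ project on the first $n$ eigenvectors, or on all of them if there are fewer. Let $\phi_Q(y)$ be $y^\top(\Pi Q)y/p$ clipped to $[-\tau,\tau]$, and put
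$$u_Q(y)=\psi(y^\top Qy/p)-\psi(\phi_Q(y)).$$
Since $|y^\top Qy/p|\le\tau$ and $|Q|_F^2\le p$, we have
$$|u_Q|\le2\tau,\qquad\mathrm Eu_Q^2\le p^{-2}\,\mathrm E\big(y^\top(Q-\Pi Q)y\big)^2\le p^{-2}\theta_{n+1}|Q|_F^2\le v.$$

For the functions $\psi(\phi_Q)$, use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), each of which costs a factor of two. With independent random signs $\sigma_l$, the expected maximal deviation of their sample means is at most
$$4\,\mathrm E\max_Q\Big|\frac1{kp}\sum_{l\in J}\sigma_ly_l^\top(\Pi Q)y_l\Big|\le\frac4{k\sqrt p}\,\mathrm E\Big|\Pi\sum_{l\in J}\sigma_ly_ly_l^\top\Big|_F\le4\sqrt{\frac{nv}k}\le\Lambda^Cn^{-\varepsilon/4}.$$

For the functions $u_Q$, the centered variable $X=u_Q-\mathrm Eu_Q$ has $|X|\le4\tau$ and variance at most $v$. Expanding the exponential gives Bennett's bound
$$\log\mathrm Ee^{\pm\lambda X}\le ve^{4\tau\lambda}/(4\tau)^2\qquad(\lambda>0).$$
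Take $\lambda=\varepsilon\log n/(16\tau)$. By Jensen's inequality, the expected maximal deviation of the sample means of the $u_Q$ is at most
$$\frac{16\tau}{\varepsilon\log n}\Big(\frac{\log(2|\mathcal Q|)}k+\frac{vn^{\varepsilon/4}}{16\tau^2}\Big).$$
Adding the two bounds proves the lemma. □

### A.2 Proof of Lemma 3.2

Apply Lemma 2.3 to the observations outside $J_0\cup\dots\cup J_j$, with $k=k_j$ and $h=\Lambda^6$. Its hypothesis holds for large $n$, because $\log(2r)\le CnL$ while $hk/4\ge n\Lambda^2/4$. Partition $\mathcal R$ into at most $2r$ cells of diameter at most $\sqrt{k_j}$.

For each weighted matrix, all of $R_1,\dots,R_d$ lie in $\mathcal R$. Record the number $d$, the flat indices, and the cell of each $R_s$. Matrices with the same record are $k_j$-close. The number of records is at most $\sum_{d\le3\Lambda^5}(4r)^d\le\exp(\Lambda^Cn)$. One representative of each record that occurs gives an admissible collection. □

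### A.3 Proof of Lemma 3.3

By linearity it suffices to treat $T=f(W(w))$ with $\sup|f|\le1$ and $B=1$.

If $p\le n/\Lambda$, then $\langle\Sigma-M,T\rangle\le\|\Sigma-M\|_1\le D(\Sigma)+D(M)$.

If $p\ge\Lambda n$, then $T-f(0)I$ has rank at most $n$ and operator norm at most 2. Thus $\|T-f(0)I\|\le2\Lambda^{-1/2}\le46L^{-1/4}$. Also $|\langle\Sigma-M,I\rangle|\le D(\Sigma)+D(M)$, and the claim follows.

In the central range, deleting the blocks $J_0,\dots,J_j$ changes $W(w)$ by a matrix of rank less than $2k_j$. Lemma 2.2 provides $\Phi_j\in\mathcal N_j$ with $\|T-\Phi_j(T)\|\le46L^{-1/4}$. Since $\Phi_j$ is self-adjoint,
$$\langle\Sigma-M,T\rangle=\Big\langle\frac1L\sum_j\Phi_j(\Sigma-M),T\Big\rangle+\frac1L\sum_j\langle\Sigma-M,T-\Phi_j(T)\rangle.$$
Writing $\Sigma-M=(S_j-M)-(S_j-\Sigma)$ bounds the first term by $D(M)+D(\Sigma)$. The second is at most $46L^{-1/4}\|\Sigma-M\|$. □

### A.4 Proof of Theorem 3.1

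If $p\ge\Lambda n$, the result follows from (11).

If $p\le n/\Lambda$, replace by zero the observations with $|x_l|^2>\Lambda^{1/2}p$. By (5), this changes $\bar S-\Sigma$ by at most $C\Lambda^{-\varepsilon/2}$ in expected $\|\cdot\|_1$. The truncated average has mean squared error at most $2K\Lambda^{1/2}p/n\le2K\Lambda^{-1/2}$ about its own mean. So $\mathrm ED(\Sigma)\le C\Lambda^{-\varepsilon/4}$, which suffices.

The central range requires the following lemma.

**Lemma A.1** *For $1\le j\le L$ and $\Phi\in\mathcal N_j$, one can write $\Phi(\widetilde S_{J_j}-\widetilde\Sigma)=Z'+Z''$ with $Z'$ and $Z''$ symmetric and*
$$\mathrm E\max_{\Phi\in\mathcal N_j}\|Z'\|^2\le CL^{3/4},\qquad\mathrm E\max_{\Phi\in\mathcal N_j}\|Z''\|_1\le CL^{-\varepsilon/8}.$$

**Proof of Lemma A.1** Write $J,k,b$ for $J_j,k_j,b_j$, and put $\gamma=L^{1/8}$. Let $\mathcal P$ be the set of all the projections $P_s$ that occur in members of $\mathcal N_j$. It is independent of the observations in $J$, and $\log|\mathcal P|\le\Lambda^Cn$.

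We first find a random variable $\eta\ge0$ with $\mathrm E\eta\le\Lambda^C/\sqrt{\log n}$ such that
$$|\langle\widetilde S_J-\widetilde\Sigma,P\rangle|\le\eta\qquad\text{for all }P\in\mathcal P,\tag{12}$$
and such that, for all $P\in\mathcal P$ of rank at most $b$,
$$\frac1{kp}\sum_{l\in J}|Py_l|^2\mathbf 1\{|Py_l|^2>\gamma b\}\le C\gamma^{-\varepsilon}\frac bp+\eta,\tag{13}$$
$$\frac1{k^2p}\sum_{l\ne m\in J}(y_l^\top Py_m)^2\le K^2\frac bp+\eta.\tag{14}$$
It is enough to find one such variable for each inequality and add them.

Inequality (12) is Lemma 3.1 with $\psi(u)=u$. For (13), use $\psi(u)=(u-\gamma b/(2p))_+$. We have $u\mathbf 1\{u>\gamma b/p\}\le2\psi(u)$, and (5) gives $\mathrm E\psi(y^\top Py/p)\le C\gamma^{-\varepsilon}b/p$.

For (14) we decouple by splitting the block, a standard device (de la Peña and Giné, 1999). For a subset $J'\subset J$ of size $k'=k/2$, put $U=\widetilde S_{J'}$ and $V=\widetilde S_{J\setminus J'}$. The average of $\langle U,PVP\rangle$ over all such subsets is
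$$\frac1{k(k-1)p}\sum_{l\ne m}(y_l^\top Py_m)^2,$$
which dominates the left side of (14).

We claim that
$$\mathrm E\operatorname{tr}(U^4)/p=\mathrm E\operatorname{tr}(V^4)/p\le\Lambda^C.\tag{15}$$
The nonzero eigenvalues of $U$ are those of the Gram matrix $(y_l^\top y_m/k')_{l,m\in J'}$. Its diagonal part has entries at most $\tau p/k'\le\Lambda^C$, so the trace of the fourth power of that part is at most $\Lambda^Cp$. For the off-diagonal part, expand the trace of the fourth power over closed walks of length four. Such a walk has four, three or two distinct vertices. The expected trace is therefore at most
$$\operatorname{tr}\widetilde\Sigma^4+\frac2{k'}\mathrm E(y^\top\widetilde\Sigma y)^2+\frac\kappa{k'^2}\le K^4p+\frac{2(K\tau p)^2}{k'}+\frac\kappa{k'^2}\le\Lambda^Cp,$$
by (10). The triangle inequality for the Schatten 4-norm gives (15).

Let $V^\flat$ be $V$ with its eigenvalues capped at $\rho=\sqrt{\log n}$. Then
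$$\langle U,PVP\rangle\le K\langle V,P\rangle+\langle U-\widetilde\Sigma,PV^\flat P\rangle+\|U\|\,\|V-V^\flat\|.$$
We bound the three terms in turn.

- The first averages over $J'$ to $K\langle\widetilde S_J,P\rangle$. By (12), this is at most $K^2b/p$ plus an error of the required size.
- For the second, apply Lemma 3.1 conditionally on $V$ and $\mathcal P$ to the matrices $PV^\flat P/\rho$. The expected maximum over $P$ of its absolute value is at most $\rho\Lambda^C/\log n$.
- The third does not depend on $P$. Since $\|V-V^\flat\|^2\le\operatorname{tr}(V^4)/(p\rho^2)$, its expectation is at most $\Lambda^C/\rho$ by (15).

Averaging over $J'$ proves (14).

Now fix $\Phi\in\mathcal N_j$. For groups that are not flat, put $y_{ls}=P_sy_l\mathbf 1\{|P_sy_l|^2\le\gamma b\}$. Define
$$Z'=\sum_{(s,t)\in\mathcal E}\Big(\frac1k\sum_{l\in J}y_{ls}y_{lt}^\top-P_s\widetilde\Sigma P_t\Big),$$
and let $Z''$ be the remainder. Both are symmetric because $\mathcal E$ is. By Cauchy–Schwarz and (14),
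$$\Big|\frac1k\sum_ly_{ls}y_{lt}^\top\Big|_F^2=\frac1{k^2}\sum_{l,m}(y_{ls}^\top y_{ms})(y_{lt}^\top y_{mt})\le\frac{\gamma^2b^2}k+K^2b+p\eta.$$
The blocks $(s,t)$ are mutually orthogonal, there are at most $5d$ of them, and $db\le3p$. Hence
$$\|Z'\|^2\le30\gamma^2b/k+32K^2+10d\eta.$$

The remainder consists of the flat terms and of the matrices $k^{-1}P_sy_ly_l^\top P_t$ for which $\max(|P_sy_l|^2,|P_ty_l|^2)>\gamma b$. Each flat term has $\|\cdot\|_1$ at most $\eta$, by (12). Each of the other matrices has
$$\|k^{-1}P_sy_ly_l^\top P_t\|_1=\frac{|P_sy_l|\,|P_ty_l|}{kp}\le\frac1{kp}\sum_{u\in\{s,t\}}|P_uy_l|^2\mathbf 1\{|P_uy_l|^2>\gamma b\}.$$
Summing and using (13) gives $\|Z''\|_1\le C\gamma^{-\varepsilon}+11d\eta$. Since $b/k=\lceil\sqrt L\,\rceil$ and $d\le3\Lambda^5$, taking expectations proves the lemma. □

We return to the theorem. By (5),
$$\mathrm E\|S_j-\widetilde S_{J_j}\|_1=\|\Sigma-\widetilde\Sigma\|_1\le C\tau^{-\varepsilon}=C\Lambda^{-6}.$$
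By Lemma 2.1, replacing $S_j-\Sigma$ by $\widetilde S_{J_j}-\widetilde\Sigma$ in $D(\Sigma)$ therefore costs at most $C/\Lambda$ in expectation.

For a choice of $\Phi_1,\dots,\Phi_L$, put
$$Z_j=\Phi_j(\widetilde S_{J_j}-\widetilde\Sigma),\qquad M_j=\frac1L\sum_{i\ge j}Z_i,\qquad M_{L+1}=0.$$
It remains to bound $\mathrm E\max\|M_1\|_1$. We use a smooth potential, as in the theory of martingales in smooth normed spaces (Pisier, 1975).

Let $\delta=L^{-1/8}$, $g(u)=\sqrt{u^2+\delta^2}$ and $F(M)=\operatorname{tr}g(M)/p$. Then $F(0)=\delta$ and $F(M)\ge\|M\|_1$. The gradient of $F$ is $g'(M)$, which has operator norm at most one. So $F$ is 1-Lipschitz for $\|\cdot\|_1$.

The gradient is also $1/\delta$-Lipschitz for $\|\cdot\|$. Indeed, if $M$ and $M'$ have eigenpairs $(\lambda_a,u_a)$ and $(\mu_c,v_c)$, then
$$|g'(M)-g'(M')|_F^2=\sum_{a,c}\big(g'(\lambda_a)-g'(\mu_c)\big)^2(u_a^\top v_c)^2\le\delta^{-2}|M-M'|_F^2.$$

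Decompose $Z_j=Z_j'+Z_j''$ by Lemma A.1. Apply the gradient bound to the increment $Z_j'/L$ and the Lipschitz bound to the increment $Z_j''/L$. This gives
$$F(M_j)\le F(M_{j+1})+\frac1L\langle g'(M_{j+1}),Z_j\rangle+\frac{\|Z_j'\|^2}{2\delta L^2}+\frac2L\|Z_j''\|_1.\tag{16}$$
The inner product equals $\langle\Phi_j(g'(M_{j+1})),\widetilde S_{J_j}-\widetilde\Sigma\rangle$.

As $\Phi_j,\dots,\Phi_L$ vary, the matrices $\Phi_j(g'(M_{j+1}))$ form a family of at most $\exp(\Lambda^Cn)$ members, each of operator norm at most $15\Lambda^5$. This family is determined by the observations outside $J_0\cup\dots\cup J_j$, so it is independent of those in $J_j$. By Lemma 3.1, the expected maximum of the inner product is at most $\Lambda^C/\log n$.

Sum (16) over $j$, take the maximum over all choices, and take expectations. We obtain
$$\mathrm E\max\|M_1\|_1\le\delta+\frac{\Lambda^C}{\log n}+\frac{CL^{3/4}}{\delta L}+CL^{-\varepsilon/8}\le CL^{-\varepsilon/8}.\qquad\square$$

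### A.5 Proof of Theorem 3.2

The matrix $\Sigma$ is feasible in (6). Compare the objective at $\widehat\Sigma$ and at $\widehat\Sigma+u(\Sigma-\widehat\Sigma)$, use the convexity of $D$, and let $u\downarrow0$. This yields
$$-\langle\Sigma-\widehat\Sigma,\widehat\Sigma\rangle\le B\big(D(\Sigma)-D(\widehat\Sigma)\big).$$
Add Lemma 3.3 with $M=\widehat\Sigma$, and note that $\|\Sigma-\widehat\Sigma\|\le B$. For every $T\in\mathcal F_B$ we get
$$2\langle\Sigma-\widehat\Sigma,T-\widehat\Sigma\rangle\le\xi:=4B\,D(\Sigma)+92B^2L^{-1/4}.$$
Expanding $\|T-\Sigma\|^2$ around $\widehat\Sigma$ turns this into
$$\|\widehat\Sigma-\Sigma\|^2+\|\widehat\Sigma-T\|^2\le\|T-\Sigma\|^2+\xi.\tag{17}$$
Theorem 3.1 gives the bound on $\mathrm E\xi$.

Now let $T=f(W(w))$ with $f$ arbitrary. The matrix $T_w$ in (1) belongs to $\mathcal F_B$, and
$$\|T-\Sigma\|^2=\|T-T_w\|^2+\|T_w-\Sigma\|^2.$$
Apply (17) to $T_w$ and use $\frac12\|\widehat\Sigma-T\|^2\le\|\widehat\Sigma-T_w\|^2+\|T_w-T\|^2$. This proves (7). □

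### A.6 Proof of Theorem 3.3

For large $n$ we have $B_n\ge K$, and
$$\mathrm E\xi\le C(\log L)^2L^{-\varepsilon/8}\le CL^{-\varepsilon/10}\le C(\log\log n)^{-\varepsilon/20}.$$
Taking the infimum over $T$ in (7), and then expectations, gives (8). Taking $T=T_n$ gives (9). It also shows that $\mathrm E\|T_n-\widehat\Sigma\|^2\to0$ whenever the difference of the risks tends to zero.

Conversely, $T=0$ in (7) shows that the risk of $\widehat\Sigma$ is bounded. If $\mathrm E\|T_n-\widehat\Sigma\|^2\to0$, the triangle inequality in $L^2$ then shows that the difference of the risks tends to zero. □

### A.7 Proof of Theorem 3.4

Both candidates are independent of $S_0$ and lie between $0$ and $B_nI$. The selection rule gives
$$\|\widehat\Sigma^+-\Sigma\|^2\le\min\big(\|\widehat\Sigma-\Sigma\|^2,\|\check\Sigma-\Sigma\|^2\big)+e,\qquad e=2|\langle\widehat\Sigma-\check\Sigma,S_0-\Sigma\rangle|.\tag{18}$$
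Under Assumption 1, inequality (11) gives $\mathrm Ee\to0$. The same is true under (LW2), which bounds $\mathrm E(|x|^2/p)^2$.

Suppose Assumption 1 holds. The matrix $\check\Sigma$ belongs to $\mathcal F$. When it is selected, (7) and (18) give $\frac12\|\widehat\Sigma-\check\Sigma\|^2\le e+\xi$. Hence $\mathrm E\|\widehat\Sigma^+-\widehat\Sigma\|^2\to0$. Since the risk of $\widehat\Sigma$ is bounded, the two risks differ by $o(1)$, and the first assertion follows.

Suppose instead that (LW1)–(LW3) hold. Put $\alpha^2=\|\Sigma-\langle\Sigma,I\rangle I\|^2$ and $\beta^2=\mathrm E\|S-\Sigma\|^2$. Ledoit and Wolf (2000, Theorem 2.1, Lemma 3.1 and Theorem 3.2) show that these quantities are bounded and that
$$\mathrm E\|S^*-\Sigma\|^2=\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}+o(1),$$
with $0/0$ read as zero. Their Theorem 3.4 states that $S^*$ satisfies (9) against all linear combinations of $I$ and $S$.

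Their assumptions persist when $n$ is replaced by $n-k_0$, and this replacement multiplies $\beta^2$ by $n/(n-k_0)\to1$. The displayed fraction is 1-Lipschitz in $\beta^2$. So deleting $J_0$ changes the risk of $S^*$ by $o(1)$.

Capping the eigenvalues at $B_n$ is the projection on the convex set $\{M\preceq B_nI\}$. It increases the distance to $\Sigma$ by at most
$$\|(\Sigma-B_nI)_+\|\le B_n^{-1}(\operatorname{tr}\Sigma^4/p)^{1/2},$$
which tends to zero by (LW2). Thus $\mathrm E\|\check\Sigma-\Sigma\|^2\le\mathrm E\|S^*-\Sigma\|^2+o(1)$, and (18) completes the proof. □
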